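# Smoothing of Convex Functions on Nonnegatively Curved Manifolds of Dimensions Two and Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether convex functions on a complete noncompact manifold of nonnegative sectional curvature can be smoothed without losing convexity. Every convex function is shown to be a locally uniform limit of $C^\infty$ convex functions in dimension two, and of $C^1$ convex functions in dimension three. We then construct a complete smooth metric on $\mathbb R^3$, with curvature nonnegative everywhere and positive outside a closed set of measure zero, for which every convex function of class $C^{12}$ is constant. Thus, the Greene–Wu theorem on the existence of smooth convex exhaustion functions extends from positive to nonnegative curvature exactly when the dimension is at most two.

**Key Words.** Nondifferentiable optimization, convex functions, smoothing, Riemannian manifolds, nonnegative curvature.

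## 1. Introduction

Ferreira and Oliveira (Ref. 1) proved the convergence of the subgradient algorithm for the problem

$$\min_{x\in M} f(x),$$

where $f$ is convex and $M$ is complete with sectional curvature $K\ge0$. Later work weakened the curvature hypothesis and supplied complexity bounds; see Refs. 2–4. We consider a question that precedes the choice of an algorithm. In $\mathbb R^n$, a convex objective can be replaced by a nearby smooth convex one. Is this possible when $K\ge0$, or can the geometry force nonsmoothness?

The question is an old one in geometry. Cheeger and Gromoll (Ref. 5) showed that every complete noncompact manifold with $K\ge0$ has a convex exhaustion function, that is, a convex function with compact sublevel sets. Greene and Wu (Ref. 6) obtained a $C^\infty$ one when $K>0$. Their method needs strict convexity and leaves the case $K\ge0$ open; see also Refs. 7–8. On Hadamard manifolds, $C^1$ convex approximation is always possible (Refs. 8–9). Smith (Ref. 10) found convex functions on certain flat manifolds that have no global smoother convex approximation. This does not decide the question, since every complete flat manifold has a smooth convex exhaustion function.

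We prove the following for complete noncompact manifolds with $K\ge0$.

- (i) In dimension two, every convex function is a locally uniform limit of $C^\infty$ convex functions. In dimension three, the same holds with $C^1$ convex functions. For exhaustion functions, the approximation is uniform on $M$ (Theorem 5.1).
- (ii) There is such a metric on $\mathbb R^3$, with $K>0$ outside a closed set of measure zero, for which every $C^{12}$ convex function is constant (Theorem 6.1).

The proof of (i) uses the flat strips of Ref. 5, gluing by smooth maxima as in Azagra (Ref. 9), and a category argument of the kind used by Klee (Ref. 11). In (ii), we repeat an obstruction on Taylor polynomials in a sequence of shrinking cells. A similar device is known for sums of squares of smooth functions (Ref. 12).

## 2. Basic Concepts

Throughout, $M$ is a connected, complete, noncompact $C^\infty$ Riemannian manifold of dimension $n$. A function $f:M\to\mathbb R$ is convex if it is convex along every geodesic. Its subdifferential $\partial f(x)$ consists of the vectors $s\in T_xM$ such that

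$$f(\exp_x w)\ge f(x)+\langle s,w\rangle,\qquad\text{for all } w\in T_xM.$$

A convex function is locally Lipschitzian. The set $\partial f(x)$ is nonempty, compact, and convex, and its support function is the directional derivative $f'(x;\cdot)$; see Refs. 13–14. We put

$$\omega_f(x):=\operatorname{diam}\partial f(x).$$

If $f_k\to f$ locally uniformly, $x_k\to x$, and $s_k\in\partial f_k(x_k)$, then $\{s_k\}$ is bounded and its cluster points lie in $\partial f(x)$. Hence, $\omega_f(x)$ is upper semicontinuous in $(f,x)$, and $f\in C^1$ if and only if $\omega_f\equiv0$. If $\Phi$ is smooth, convex, and nondecreasing in each variable, the chain rule gives

$$\omega_{\Phi(f_1,\dots,f_k)}\le\sum_i(\partial_i\Phi)\,\omega_{f_i}.\tag{1}$$

Fix an even smooth probability density $\vartheta$ supported in $[-1,1]$. The regularized maximum (Ref. 15, Chapter I) is

$$\operatorname{rmax}_\delta(t_1,\dots,t_k):=\int\max_i(t_i+\delta y_i)\prod_i\vartheta(y_i)\,dy.$$

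It is smooth, convex, and symmetric, and its partial derivatives are nonnegative with sum one. It lies between $\max t_i$ and $\max t_i+\delta$. An argument not exceeding $\max t_i-2\delta$ may be deleted, and $\operatorname{rmax}_\delta(t)=t$.

**Theorem 2.1** (Cheeger and Gromoll). Let $K\ge0$.

- (a) $M$ has a convex exhaustion function.
- (b) Let $f$ be such a function, let $c>\min f$, and put $C=\{f\le c\}$. Let $\gamma:[0,l]\to C$ be a unit-speed geodesic at constant distance $t>0$ from $\partial C$. Let $v$ be the parallel field along $\gamma$ such that $v(0)$ is the unit direction of a shortest geodesic to $\partial C$. Then, $(\tau,\rho)\mapsto\exp_{\gamma(\tau)}\rho v(\tau)$ is a totally geodesic isometric immersion of $[0,l]\times[0,t]$.

**Proof.** See Ref. 5, Section 1, in particular Theorem 1.10, and Ref. 7. $\square$

**Theorem 2.2** (Splitting Theorem). A complete, locally compact length space of nonnegative curvature that contains a line is isometric to a product $\mathbb R\times Y$.

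**Proof.** See Ref. 16, Theorem 10.5.1. $\square$

**Lemma 2.1.** Let the convex function $F$ be constant on a geodesic $\gamma:[0,l]\to M$. If $s\in\partial F(\gamma(0))$ is orthogonal to $\gamma'(0)$, then its parallel transport belongs to $\partial F(\gamma(l))$.

**Proof.** Put $x=\gamma(0)$. Near $x$, the function $y\mapsto F(x)+\langle s,\exp_x^{-1}y\rangle$ is a smooth minorant of $F$ that agrees with $F$ along $\gamma$. Its gradient at $\gamma(\tau)$ is therefore a subgradient orthogonal to $\gamma'(\tau)$. Its Hessian vanishes at $x$, so this gradient differs from the parallel transport of $s$ by $O(\tau^2|s|)$. Repeat the step $k$ times with $\tau=l/k$, and let $k\to\infty$. $\square$

## 3. Definition of the Smoothing Operations

The first operation covers part of the graph of a convex function by smooth convex pieces.

**Definition 3.1.** A *cap* for a convex function $f$ consists of a local diffeomorphism $\pi:N\to M$ with relatively compact image and a function $u\in C^\infty(N)$ such that:

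- (a) $\nabla^2u\ge0$ in the pulled-back metric;
- (b) the set $\{u\ge f\circ\pi-\delta\}$ is compact for some $\delta>0$.

The *height* of the cap is $\sup(u-f\circ\pi)$. The cap *covers* $x$ if $u(y)>f(x)$ for some $y\in\pi^{-1}(x)$.

The covered points form an open set. A cap covering a compact set remains such a cap if $f$ is changed by a sufficiently small amount on $\pi(N)$.

**Lemma 3.1.** Suppose that finitely many caps for $f$, of height less than $\epsilon$, cover a compact set $X$. Then, there is a convex function $h$ on $M$, smooth near $X$, with

$$f\le h\le f+\epsilon,\qquad\omega_h\le\omega_f.$$

If the caps have positive-definite Hessians, so does $h$ near $X$.

**Proof.** Taking a disjoint union, we may assume that there is one cap. For small $\delta$, the set $N_0=\{u\ge f\circ\pi-3\delta\}$ is compact, and each $x\in X$ has a preimage at which $u>f(x)+3\delta$. Define

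$$h(x)=\operatorname{rmax}_\delta\big(f(x),u(y_1),\dots,u(y_k)\big),$$

where $y_1,\dots,y_k$ are the finitely many preimages of $x$ in $N_0$.

Let $\sigma_i$ be the local inverse of $\pi$ at $y_i$. By compactness, the maps $\sigma_i$ give all the preimages in $N_0$ of points near $x$. Arguments coming from outside $N_0$ do not affect the regularized maximum. Hence, near $x$,

$$h=\operatorname{rmax}_\delta(f,u\circ\sigma_1,\dots,u\circ\sigma_k).$$

Near $X$, the argument $f$ may be deleted. For small $\delta$, the assertions follow from (1) and the properties of $\operatorname{rmax}_\delta$. $\square$

The second operation replaces each sublevel set by an inner parallel set. For $t>0$, put

$$f^t(x):=\max_{d(x,y)\le t}f(y)=\max_{|v|=1}f(\exp_xtv).\tag{2}$$

The two maxima agree by convexity. Let $V_t(x)$ be the set of unit vectors attaining the second one. The function $\tau\mapsto f^\tau(x)$ is convex and nondecreasing. Its subdifferential at $t$ is an interval $A_t(x)$, whose length we denote by $|A_t(x)|$. Both $V_t(x)$ and $A_t(x)$ are upper semicontinuous in $x$.

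**Lemma 3.2.** Let $K\ge0$, let $f$ be a convex exhaustion function, and put $F=f^t$.

- (a) $F$ is a convex exhaustion function.
- (b) Suppose that $c=F(x)>\min f$. Then, $x$ is at distance $t$ from $\partial\{f\le c\}$, and $V_t(x)$ consists of the directions of the shortest geodesics to this boundary. Each $v\in V_t(x)$ has a positive multiple in $\partial F(x)$, and

$$\omega_F(x)\le|A_t(x)|+\max A_t(x)\cdot\operatorname{diam}V_t(x).\tag{3}$$

**Proof.** Fix $v\in V_t(x)$ and $w\in T_xM$. Put $\sigma(\rho)=\exp_x\rho v$, $y=\sigma(t)$, and $x_\tau=\exp_x\tau w$.

(a) Extend $w$ to a parallel field along $\sigma$. The curves $\rho\mapsto\exp_{\sigma(\rho)}\tau w(\rho)$ join $x_\tau$ to $y_\tau=\exp_y\tau w(t)$. Their first variation of energy vanishes, and their second variation is nonpositive since $K\ge0$. Thus, $d(x_\tau,y_\tau)\le t+O(|\tau|^3)$, and

$$F(x_\tau)+F(x_{-\tau})\ge f(y_\tau)+f(y_{-\tau})-O(|\tau|^3)\ge2F(x)-O(|\tau|^3).$$

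A continuous function of one variable with nonnegative lower symmetric second derivative is convex. So $F$ is convex, and it is an exhaustion function because $F\ge f$.

(b) A point where $f=c$ has only nonzero subgradients, so it is not a local maximum. It therefore lies on $\partial\{f\le c\}$ and outside the open ball $B_t(x)$. This proves the first assertion.

Every direction at $y$ making an obtuse angle with $\sigma'(t)$ enters $B_t(x)$. Hence, each subgradient of $f$ at $y$ has the form $a\sigma'(t)$ with $a>0$. Since $f^\rho(x)\ge f(\sigma(\rho))$, with equality at $\rho=t$, we have $a\in A_t(x)$. The estimate in (a) gives

$$F(x_\tau)\ge F(x)+a\tau\langle v,w\rangle-O(|\tau|^3),$$

so $av\in\partial F(x)$.

Choose subgradients $a_\tau v_\tau$ of this form at $x_\tau$. For $\tau>0$, convexity gives $F'(x;w)\le a_\tau\langle v_\tau,dx_\tau/d\tau\rangle$. Letting $\tau\downarrow0$, we see that $\partial F(x)$ lies in the convex hull of $\{av: a\in A_t(x),\ v\in V_t(x)\}$. This implies (3). $\square$

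## 4. Preliminary Results

In this section, $K\ge0$, $n\in\{2,3\}$, and $F=f^t$ is as in Lemma 3.2. Let $\Omega$ be the open set of points near which some convex function on $M$ is smooth with positive-definite Hessian.

Fix $x$ with $c=F(x)>\min F$, and suppose that $V_t(x)$ contains $n-1$ distinct vectors $v_i$. For $n=2$, this is automatic. Choose positive multiples $s_i\in\partial F(x)$ of the $v_i$. They are linearly independent, because $0\notin\partial F(x)$. Let $E$ be their span and $s$ their average.

Let $\gamma$ be a unit-speed geodesic with $\gamma(0)=x$ and $\gamma'(0)\perp E$. Then $F\circ\gamma\ge c$, and

$$I:=\{\tau:F(\gamma(\tau))=c\}$$

is a closed interval containing $0$. We identify the normal spaces of $\gamma$ with $E$ by parallel transport and use the Fermi map

$$\pi(\tau,\xi)=\exp_{\gamma(\tau)}\xi,\qquad(\tau,\xi)\in\mathbb R\times E.$$

We call $\{\xi=0\}$ the axis. By Lemma 2.1, the $s_i$ are subgradients along $\gamma(I)$. So

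$$F(\pi(\tau,\xi))\ge c+\max_i\langle s_i,\xi\rangle,\qquad\text{for }\tau\in I.\tag{4}$$

If $I$ has positive length, Theorem 2.1 and Lemma 3.2 show that each $v_i$ generates a flat, totally geodesic strip of width $t$ along $\gamma(I)$. The nonnegative operator $R(\cdot,\gamma')\gamma'$ then annihilates every $v_i$, and hence vanishes on $I$.

**Lemma 4.1.** If $I$ is bounded, then $x\in\Omega$.

**Proof.** Put $G=\max\{F-c,3(F-c)\}$. The vectors $s_i$ and $3s_i$ are subgradients of $G$ along $\gamma(I)$, and $2s$ is interior to their convex hull in $E$. Let $I_\delta$ be the closed $\delta$-neighborhood of $I$. There is $\kappa>0$ such that, for all small $\delta$,

$$G(\pi(\tau,\xi))\ge\langle2s,\xi\rangle+\kappa|\xi|,\qquad\tau\in I_\delta,\quad|\xi|\le\delta.\tag{5}$$

Indeed, choose $\kappa$ so that the maximum of $\langle s',\xi\rangle$ over these subgradients $s'$ is at least $\langle 2s,\xi\rangle+2\kappa|\xi|$. This proves (5) on $I$. Near an endpoint $b$ of $I$, use the minorants $\langle s',\exp_{\gamma(b)}^{-1}\pi(\tau,\xi)\rangle$. They vanish on the axis and have $\xi$-gradient $s'$ at $(b,0)$, so they differ from $\langle s',\xi\rangle$ by at most $\kappa|\xi|$ nearby.

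Put $k(\tau)=\operatorname{Ric}(\gamma',\gamma')$. Its integral over $I_\delta$ tends to zero with $\delta$. Integrating twice, we can therefore fix $\delta$ and a smooth function $q$ on $I_\delta$ with

$$1\le q\le2,\qquad q''>6|s|k/\kappa.$$

Consider

$$u=\langle2s,\xi\rangle+|\xi|^2+\epsilon q(\tau)\qquad\text{on }I_\delta\times\{|\xi|\le3\epsilon/\kappa\}.$$

In Fermi coordinates, the Christoffel symbols are $O(|\xi|)$, and the $\xi$-component of $\nabla_{\partial_\tau}\partial_\tau$ is $R(\xi,\gamma')\gamma'+O(|\xi|^2)$. Thus, the $\xi\xi$-block of $\nabla^2u$ is $2\,\mathrm{Id}+O(\epsilon)$, the mixed entries are $O(\epsilon)$, and

$$\nabla^2u(\partial_\tau,\partial_\tau)\ge\epsilon\,(q''-6|s|k/\kappa)-O(\epsilon^2).$$

So $\nabla^2u>0$ for small $\epsilon$.

On $|\xi|=3\epsilon/\kappa$, inequality (5) gives $u-G\circ\pi\le-\epsilon+O(\epsilon^2)$. At the ends of $I_\delta$, we have $u=O(\epsilon)$, while $G\circ\pi$ exceeds a positive constant. Finally, $u(0,0)>0=G(x)$. Hence, on the interior of its domain, $u$ is a cap for $G$ covering $x$. Lemma 3.1 completes the proof. $\square$

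**Lemma 4.2.** If $I$ is unbounded, then $\gamma$ is closed, $I=\mathbb R$, and $\pi$ is periodic in $\tau$.

**Proof.** Assume that $[0,\infty)\subset I$. Since $\{F=c\}$ is compact, there are times $\tau_k$, with $\tau_{k+1}\ge\tau_k+2$, along which the points of $\gamma$ and the frames $(\gamma',s_i)$ converge. For large $k$, write

$$\gamma(\tau_{k+1})=\exp_{\gamma(\tau_k')}\xi_k,\qquad\xi_k\perp\gamma'(\tau_k'),$$

where $\tau_k'-\tau_k\to0$ and $\xi_k\to0$.

The function $F$ equals $c$ at both ends of this short geodesic. The subgradient inequalities at its two ends give

$$-o(|\xi_k|)\le\langle s_i,\xi_k\rangle\le0,\qquad\text{for every } i.$$

Since the $s_i$ span the normal space, $\xi_k=0$ for large $k$. The vectors $\gamma'(\tau_k')$ and $\gamma'(\tau_{k+1})$ are both orthogonal to all the subgradients at their common base point. They are also close to each other, so they are equal. Thus, $\gamma$ is closed and $I=\mathbb R$.

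By Lemma 2.1, parallel transport around $\gamma$ preserves $\partial F(x)\subset E$. It fixes the element of least norm, which is nonzero. Since $\dim E\le2$, its square is the identity on $E$. $\square$

For $n=3$, let $\Theta\subset E$ be the closed sector generated by $v_1$ and $v_2$. It contains no line.

**Lemma 4.3.** Let $n=3$ and $I=\mathbb R$. Near the axis, the pulled-back metric on the wedge $\mathbb R\times\Theta$ is a product $d\tau^2+g_\Theta$, with $g_\Theta$ independent of $\tau$.

**Proof.** For nonzero $\xi\in\Theta$, one of the numbers $\langle s_i,\xi\rangle$ is positive. By (4), $F\circ\pi\ge c+\kappa|\xi|$ on the wedge, for some $\kappa>0$. Choose $\rho_0<t$ such that $\pi$ is a local diffeomorphism for $|\xi|<\rho_0$, and put

$$T=\{(\tau,\xi)\in\mathbb R\times\Theta:\ |\xi|<\rho_0,\ F(\pi(\tau,\xi))\le c+\kappa\rho_0/2\}.$$

This set is closed and periodic, lies in $\{|\xi|\le\rho_0/2\}$, and contains the points of the wedge near the axis. It is connected, since $F\circ\pi$ is convex on radial segments.

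The faces of the wedge are totally geodesic. A geodesic segment in the wedge that meets an open face at an interior parameter is tangent to that face, and so lies in it nearby. A segment that meets the axis at an interior parameter is tangent to the axis, and so lies in it. Therefore, a segment in the wedge with endpoints in its interior cannot meet its boundary. Moving the endpoints continuously shows that the wedge is locally convex. Hence, $T$ is locally convex.

With its intrinsic metric, $T$ is thus a complete length space of nonnegative curvature. It is noncompact and has a cocompact group of isometries, so it contains a line. By Theorem 2.2, $T\cong\mathbb R\times Y$.

The line $\mathbb R\times\{y\}$ through $(0,0)$ is a geodesic in the wedge, so it is the axis. The radial geodesics are orthogonal to the axis, so the slices of the product are the sets $\tau=\text{const}$. The translations of the product carry radial geodesics to radial geodesics and preserve their angles. They induce a continuous family of isometries of $\Theta$, which must be the identity. So they are the translations in $\tau$. $\square$

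**Lemma 4.4.** Let $I=\mathbb R$, and let $\chi$ be smooth with $\chi'>0$ and $\chi''>0$. Then, $\chi\circ F$ has caps of arbitrarily small height covering $x$.

**Proof.** We take $\tau$ modulo a period of $\pi$. Put $m(\xi)=\max_i\langle s_i,\xi\rangle$. The homogeneous functions $m$ and $m-\langle s,\cdot\rangle\ge0$ vanish simultaneously only at $0$. By (4) and Taylor's formula, there is $\kappa>0$ such that, for small $\xi$,

$$\chi(F(\pi(\tau,\xi)))\ge\chi(c+m(\xi))\ge\chi(c)+\chi'(c)\big[\langle s,\xi\rangle+\kappa|\xi|^2\big].\tag{6}$$

Put $v=s/|s|$. For small $\delta>0$, the circle $\{\xi=\delta v\}$ lies in a totally geodesic hypersurface $H$ orthogonal to the radial geodesics $\xi=\rho v$. For $n=2$, take the circle itself, which lies in the flat strip. For $n=3$, use Lemma 4.3 and take the product of the circle with a short $g_\Theta$-geodesic.

If $\delta$ is small, the normal exponential map of $H$ gives coordinates near the segments $\xi=\rho v$, $|\rho|\le\delta$. Let $d_H$ be the normal coordinate, equal to $\delta$ on the axis. Along the normal geodesics, $B=\nabla^2d_H$ satisfies

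$$B'=-B^2-R(\cdot,\nabla d_H)\nabla d_H,\qquad B|_H=0.$$

Hence, $-C\delta\le B\le0$ near the axis, with $C$ independent of $\delta$.

The function $u_0=|s|(\delta-d_H)$ is therefore smooth and convex near the axis. On the axis, it vanishes and has gradient $s$. If $\delta$ is small enough, then $u_0\le\langle s,\xi\rangle+\kappa|\xi|^2/2$ on a thin closed tube. By (6), for all small $\epsilon>0$, the function $\chi(c)+\chi'(c)u_0+\epsilon$ is a cap of height $\epsilon$ on the interior of this tube. $\square$

## 5. Smoothing in Dimensions Two and Three

**Lemma 5.1.** Let $K\ge0$ and $n\in\{2,3\}$. Let $f$ be a convex exhaustion function, let $D$ be compact, and let $t>0$, $0<\epsilon<1$. There is a convex function $h$ on $M$ with $|h-f^t|\le\epsilon$ on $D$ such that:

- (a) if $n=2$, then $h$ is smooth near $D$;
- (b) if $n=3$, then $\omega_h(x)\le2|A_t(x)|+2\epsilon\max A_t(x)+\epsilon$, for $x\in D$.

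**Proof.** Put $F=f^t$ and $G=F+\eta e^F$. Take $\eta>0$ so small that $|G-F|<\epsilon/3$ and $\omega_G\le2\omega_F$ on $D$. Define the compact set

$$X=D\quad\text{if }n=2,\qquad X=\{x\in D:\operatorname{diam}V_t(x)\ge\epsilon\}\quad\text{if }n=3.$$

Each point of $X\setminus\Omega$ is covered by a cap for $G$ of height less than $\epsilon/4$. At a minimizer of $G$, use a constant slightly larger than $\min G$. At the other points, use Lemmas 4.1, 4.2, and 4.4. Finitely many of these caps cover the closure of a relatively compact open neighborhood $U$ of $X\setminus\Omega$.

The compact set $X\setminus U$ lies in $\Omega$. So there is a finite sum $\Psi$ of convex functions such that, near each point of $X\setminus U$, one summand is smooth with positive-definite Hessian. Put $\tilde G=G+\eta'\Psi$. For small $\eta'>0$, the chosen caps are caps for $\tilde G$ of height less than $\epsilon/3$, and they still cover $\overline U$. We may also assume that $|\tilde G-G|<\epsilon/3$ and $\omega_{\tilde G}\le2\omega_F+\epsilon$ on $D$.

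At $x\in X\setminus U$, there are a vector $s$ and $\kappa>0$ such that

$$\tilde G(\exp_x\xi)\ge\tilde G(x)+\langle s,\xi\rangle+2\kappa|\xi|^2,\qquad\text{for small }\xi.$$

Adding a small positive constant to $\tilde G(x)+\langle s,\xi\rangle+\kappa|\xi|^2$ gives a cap on a small ball. Thus, finitely many caps for $\tilde G$ of height less than $\epsilon/3$ cover $X$.

Lemma 3.1 gives a function $h$, smooth near $X$, with $|h-F|\le\epsilon$ and $\omega_h\le2\omega_F+\epsilon$ on $D$. This proves (a). If $F(x)=\min f$, then $V_t(x)$ is the whole unit sphere. So (3) applies at every point of $D\setminus X$, and (b) follows. $\square$

**Theorem 5.1.** Let $M$ be complete and noncompact, with $K\ge0$ and $n\in\{2,3\}$. Put $p=\infty$ if $n=2$, and $p=1$ if $n=3$.

- (a) Every convex function on $M$ is a locally uniform limit of $C^p$ convex functions on $M$.
- (b) Every convex exhaustion function is a uniform limit of $C^p$ convex functions. In particular, $M$ has a $C^p$ convex exhaustion function.

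**Proof.** Let $f$ be convex and $D$ compact. We first approximate $f$ on $D$ by convex functions that are $C^p$ near $D$. Let $b$ be a convex exhaustion function. Replacing $f$ by $\max\{f,b-C\}$, with $C$ large, we may assume that $f$ is an exhaustion function. Let $L$ bound its subgradients within distance one of $D$. Then, $|f^t-f|\le Lt$ on $D$ for $t<1$. For $n=2$, Lemma 5.1 now gives the approximation.

For $n=3$, choose $0<t_1<\dots<t_k<\epsilon$, and let $h_i$ be given by Lemma 5.1 for $t=t_i$. For $x\in D$, the intervals $A_{t_i}(x)$ lie in $[0,L]$. Their interiors are disjoint, since they are subdifferentials of one convex function at distinct points. Hence, the average $h$ of the $h_i$ satisfies

$$|h-f|\le(L+1)\epsilon,\qquad\omega_h\le2L/k+(2L+1)\epsilon\qquad\text{on }D.\tag{7}$$

The convex functions on $M$, with locally uniform convergence, form a completely metrizable space. For each compact $D$ and each $\eta>0$, the set $\{h:\omega_h<\eta\text{ on }D\}$ is open by upper semicontinuity. It is dense by (7), applied to arbitrarily large compact sets. By Baire's theorem, the $C^1$ convex functions form a dense $G_\delta$ set.

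To prove (b), assume that $\min f=0$, and let $0<\epsilon<1$. For $j\ge0$, let $\ell_j$ be the tangent line at $j$ to $\tau\mapsto\tau+\epsilon e^{-\tau}$. Choose a convex $h_j$ that is $C^p$ near $\{f\le j+1\}$ and close to $f$ on this set. Define

$$h=\operatorname{rmax}_{\delta_j}(\ell_j\circ h_j,\ \ell_{j+1}\circ h_{j+1})\qquad\text{on }\{j\le f\le j+1\}.$$

The functions $\ell_j$ are increasing, and $\ell_j(j)>\ell_{j\pm1}(j)$. So, if the errors and the $\delta_j$ are small enough, $h=\ell_j\circ h_j$ near $\{f=j\}$. Then, $h$ is well defined, convex, and $C^p$, and $|h-f|\le3\epsilon$.

Finally, (a) follows by applying (b) to $\max\{f,b-C\}$. $\square$

## 6. Failure of Higher Smoothness in Dimension Three

Let $g_0$ be the round metric of the unit sphere $\mathbb S^2$. Suppose that a small perturbation of $dr^2+g_0$ gives the slices the second fundamental form $\epsilon S$. To first order, the graph $r=r_0-\epsilon U$ is then convex when $S+\nabla^2U\ge0$. We begin with a smooth $S$ for which this inequality has a solution, but has no sufficiently regular approximate solution.

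**Lemma 6.1.** Let $Q$ be an open convex polygon whose closure lies in an open hemisphere. There are a smooth symmetric tensor $S$ and a $C^2$ function $W$, both compactly supported in $Q$, such that:

- (a) $S+\nabla^2W\ge0$;
- (b) given $C>0$, for all sufficiently small $\epsilon>0$, no $U\in C^{12}(\overline Q)$ satisfies

$$dU=0\text{ on }\partial Q,\qquad S+\nabla^2U\ge-C\epsilon g_0,\qquad\|U\|_{C^{12}}\le C/\epsilon.\tag{8}$$

**Proof.** Take normal coordinates $z=(\rho\cos\theta,\rho\sin\theta)$ centered in $Q$. Put

$$\alpha=z_1\,dz_2-z_2\,dz_1,\qquad q=\rho^4\sin4\theta,$$

$$S_0=\alpha\otimes dq+dq\otimes\alpha+a\rho^2\,\alpha\otimes\alpha,\qquad W_0=\rho^6\sin^24\theta.$$

The coefficients of $S_0$ are homogeneous polynomials of degree four, and $W_0\in C^2$. At the point $z$, we have $S_0(z,z)=0$, while $S_0(z,\cdot)=4q\alpha$. So $S_0$ is not everywhere positive semidefinite.

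(a) In the orthonormal polar frame, for $\rho\le1$, the tensor $A=S_0+\nabla^2W_0$ satisfies

$$A_{11}=30\rho^4\sin^24\theta,\qquad|A_{12}|\le C_0\rho^4|\sin4\theta|,\qquad A_{22}\ge(a-C_0)\rho^4,$$

with $C_0$ independent of $a$. Fix $a$ so large that $A\ge0$. Take a cutoff $\psi\ge0$, compactly supported in $Q\cap\{\rho<1\}$ and equal to one near the origin. Define

$$W=\psi W_0,\qquad S=\psi A-\nabla^2W.$$

Then, $S=S_0$ near the origin, so $S$ is smooth, and (a) holds. Moreover, $S(\gamma',\gamma')=0$ along each of the four chords $\gamma$ of $Q$ on which $q=0$.

(b) Suppose that (8) has solutions along a sequence $\epsilon\to0$. On each of the four chords, $U''\ge-C\epsilon$, and $U'=0$ at both ends. Hence, $U'=O(\epsilon)$ there. Put

$$l=\epsilon^{2/11},\qquad U_\epsilon(z)=l^{-6}\,[U(lz)-U(0)],\qquad|z|\le1.$$

On the four diameters, $U_\epsilon=O(\epsilon l^{-5})\to0$. The derivatives of order 12 of $U_\epsilon$ are $O(l^6/\epsilon)\to0$. So $U_\epsilon$ differs from its Taylor polynomial $P_\epsilon$ of degree 11 by $o(1)$ in $C^2$. Writing $D^2$ for the Euclidean Hessian, (8) gives

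$$S_0+D^2U_\epsilon\ge-O\big(\epsilon l^{-4}+l^2\|U_\epsilon\|_{C^1}\big)\,\mathrm{Id}.$$

Divide by $\max\{1,\|P_\epsilon\|_{C^2}\}$ and pass to a subsequence. We obtain a number $\lambda\ge0$ and a polynomial $P$, not both zero, such that

$$\lambda S_0+D^2P\ge0\ \text{ on the unit disk},\qquad P=0\ \text{ on }\{q=0\}.\tag{9}$$

In particular, $P(0)=0$ and $dP(0)=0$. Since $S_0(z,z)=0$, the polynomial $P$ is convex on every diameter, and so $P\ge0$ on the disk. It therefore vanishes to second order on the four lines and is divisible by $q^2$. Hence, $D^2P=O(\rho^6)$.

By homogeneity, (9) now gives $\lambda S_0\ge0$, so $\lambda=0$. Then, $P$ is convex and nonnegative, and it vanishes on the convex hull of the four diameters. Thus, $P=0$, a contradiction. $\square$

**Theorem 6.1.** There is a complete $C^\infty$ metric on $\mathbb R^3$ with bounded curvature such that:

- (a) $K\ge0$ everywhere, and $K>0$ outside a closed set of measure zero;
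- (b) every convex function of class $C^{12}$ is constant.

**Proof.**

*Step 1. Definition of the metric.* Start with a smooth capped cylinder $\bar g=dr^2+\varphi(r)^2g_0$ on $\mathbb R^3$, whose pole lies at some $r<-2$. Choose the concave profile $\varphi$ so that $\varphi=1$ for $r\ge0$, the curvature is positive for $r<0$, and

$$0\le\varphi'\le\min\{1/2,-\varphi''\}\qquad\text{on }[-1,0].\tag{10}$$

For (10), it suffices that $\varphi'$ be small and convex on this interval.

Project an open hemisphere centrally onto the plane. Let $Z\subset\mathbb S^2$ be the union of the great circles corresponding to the lines

$$y_1=a\quad\text{and}\quad y_2=a,\qquad a\in\{0,1,\tfrac12,\tfrac14,\dots\}.$$

This is a closed set of measure zero. For $j\ge1$, let $Q_j$ correspond to the square $(2^{-j},2^{1-j})^2$. These polygons have boundaries in $Z$ and shrink to a point $z_\infty\in Z$. Let $Q_0$ be the union of the other components of $\mathbb S^2\setminus Z$.

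For $j\ge1$, take $S_j,W_j$ from Lemma 6.1 for $Q_j$. Let $E_j\subset Q_j$ be a compact neighborhood of their supports. For $j=0$, take the zero tensor, the zero function, and $E_0=\emptyset$. For every $j$, choose the following smooth functions:

- $\zeta_j$ on $\mathbb S^2$, positive on $Q_j$ and vanishing with all its derivatives elsewhere;
- a concave $\Lambda_j(r)$, with $\Lambda_j'=1$ for $r\le j$ and $\Lambda_j=0$ for $r\ge j+1$.

Fix also a smooth cutoff $\beta(r)$, equal to zero for $r\le-2$ and to one for $r\ge-1$.

We shall choose a large $L_j$ and then a small $\epsilon_j\le1/L_j$. Given $\epsilon_j$, take a smooth $\tilde W_j$ supported in $E_j$ with $\|\tilde W_j-W_j\|_{C^2}\le\epsilon_j$. Over $Q_j$, omitting the index $j$, define

$$g=\nu^2dr^2+\varphi^2g_r,\qquad\nu=1+\epsilon\Lambda''\tilde W,\qquad g_r=g_0+2\beta\,(\epsilon\Lambda S-b\,g_0),\tag{11}$$

where $b=L\epsilon^2e^{-r}\zeta$. Over $Z$, put $g=\bar g$.

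Each perturbation extends smoothly by zero and has $C^2$ norm $O(\epsilon_j)$. The higher derivatives of $\tilde W_j$ may be large, but $\tilde W_j$ does not occur in (11) for $r\le j$. So we may require that the $j$th perturbation have $C^j$ norm at most $2^{-j}$ on $\{r\le j\}$, and that all the perturbations be uniformly small in $C^2$. Then, $g$ is smooth and complete, has bounded curvature, and agrees with $\bar g$ to infinite order over $Z$.

*Step 2. Curvature.* Over $Z$, the curvature is that of $\bar g$. For $r\le-1$, it is positive if the perturbations are small. Fix $j$, and consider $Q_j\times[-1,\infty)$. Constants below may depend on $j$, but not on $\epsilon$ or $L$.

The shape operator of the slices is

$$B=\nu^{-1}\big[(\varphi'/\varphi)\,\mathrm{Id}+B_1\big],\qquad B_1=\tfrac12g_r^{-1}\partial_rg_r.$$

In an orthonormal basis of bivectors adapted to a slice, the curvature operator is

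$$\begin{pmatrix}\mathcal J&m\\m^T&k\end{pmatrix},\qquad\mathcal J=-\nu^{-1}\partial_rB-B^2-\nu^{-1}\nabla^2\nu.$$

Here, the Hessian is taken in the slice, $m$ is given by the Codazzi tensor $d^\nabla B$, and $k$ is the curvature of the plane tangent to the slice. By (10), $k\ge1/2$ for small $\epsilon$. It therefore suffices to prove that

$$\mathcal J>2|m|^2\,\mathrm{Id}.\tag{12}$$

For $r\le0$, we have $\nu=1$ and

$$\mathcal J=-\varphi^{-1}(\varphi''\,\mathrm{Id}+2\varphi'B_1)-\partial_rB_1-B_1^2.$$

The first term is nonnegative by (10) when $|B_1|\le1/2$, so we may discard it. The term $(\varphi'/\varphi)\,\mathrm{Id}$ does not contribute to $m$.

On the compact set $E_j\times[-1,j+1]$, expansion of (11) gives $|m|=O(\epsilon)$ and

$$\mathcal J\ge-\epsilon\Lambda''(S+\nabla^2\tilde W)+\big(b-O(\epsilon^2)\big)\,\mathrm{Id}\ge\big(b-O(\epsilon^2)\big)\,\mathrm{Id}.$$

The last inequality uses $\Lambda''\le0$ and Lemma 6.1(a). Since $e^{-r}\zeta$ has a positive minimum on this set, we can fix $L$ so large that (12) holds there.

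Outside this set, $\nu=1$ and $g_r=(1-2b)g_0$. So $B_1=b(1-2b)^{-1}\mathrm{Id}$, and

$$\mathcal J\ge\frac{b-b^2}{(1-2b)^2}\,\mathrm{Id}\ge\frac b2\,\mathrm{Id},\qquad|m|^2\le C|\nabla_{g_0} b|^2\le C'L\epsilon^2b.$$

We used $|\nabla\zeta|^2\le C\zeta$, which holds for every nonnegative smooth function on $\mathbb S^2$. Thus, (12) holds for small $\epsilon$, and (a) is proved.

*Step 3. Final choice of $\epsilon_j$.* Fix $j\ge1$. Consider a graph $r=r_0-u(z)$ over $\overline Q_j$, contained in $\{0<r<j\}$, such that

$$du=0\text{ on }\partial Q_j,\qquad|du|\le1,\qquad\|u\|_{C^{12}}\le j.\tag{13}$$

Suppose that it is convex, in the sense that the $g$-Hessian of $r+u$ is nonnegative on its tangent planes. In this region, $g=dr^2+g_r$. Evaluating the Hessian on $w-du(w)\partial_r$, we get

$$\tfrac12\partial_rg_r(w,w)+\nabla^2_{g_r}u(w,w)+2\,du(w)\,du(Bw)\ge0.$$

Now $L_j$ is fixed, $g_r-g_0=O(\epsilon)$ in $C^1$, and $\frac12\partial_rg_r=\epsilon S+O(\epsilon^2)$. Hence,

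$$\epsilon S+\nabla^2_{g_0}u\ge-O(\epsilon^2+\epsilon|du|)\,g_0,\tag{14}$$

with constants depending only on $j$.

In particular, $u''\ge-O(\epsilon)$ on every chord of $Q_j$. Since $u'=0$ at both ends, $|du|=O(\epsilon)$. Substituting this into (14), we see that $U=u/\epsilon$ satisfies (8), with a constant depending only on $j$. By Lemma 6.1(b), we may choose $\epsilon_j$ so small that no convex graph satisfying (13) exists. This completes the definition of $g$.

*Step 4. Convex functions.* Let $f$ be convex and of class $C^{12}$. For $r>0$, the great circles in $Z\times\{r\}$ are closed geodesics, so $f$ is constant on each of them. Any two of them meet. Thus, $f=\chi(r)$ on $Z\times(0,\infty)$, for some function $\chi$.

Along such a circle $\gamma$, the relations $\nabla^2f\ge0$ and $\nabla^2f(\gamma',\gamma')=0$ show that $\nabla f$ is parallel. The field $\partial_r$ is also parallel along $\gamma$. At a crossing of two circles, $\nabla f$ is a multiple of $\partial_r$. Therefore,

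$$\nabla f=\chi'(r)\,\partial_r\qquad\text{on }Z\times(0,\infty).$$

Suppose that $\chi'(r_0)>0$ for some $r_0>0$. Near $(z_\infty,r_0)$, the level set of $f$ is then a convex $C^{12}$ graph $r=r_0-u(z)$, with $u=0$ and $du=0$ on $Z$. For large $j$, its restriction to $\overline Q_j$ lies in $\{0<r<j\}$ and satisfies (13). This contradicts Step 3. So $\chi$ is nonincreasing.

Let $\sigma$ be a unit-speed ray obtained as a limit of minimal geodesics from $o=(z_\infty,1)$ to points $(z_\infty,r)$ with $r\to\infty$. By convexity, $f\le f(o)$ on $\sigma$. The slices have bounded diameter, so every point lies within some fixed distance $C$ of $\sigma$.

If $f$ is not constant, it is unbounded above. Choose $R>2C$ such that a maximum point $y$ of $f$ on the closed ball $\overline B_R(o)$ satisfies $f(y)>f(o)$. As in Lemma 3.2, $d(o,y)=R$, and $-\nabla f(y)$ points along a minimal geodesic to $o$. Since $f(\sigma(\tau))<f(y)$, a minimal geodesic from $y$ to $\sigma(\tau)$ makes an acute angle with this direction. Toponogov's inequality (Ref. 1, Corollary 2.1) gives, for large $\tau$,

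$$\tau^2\le R^2+d^2(y,\sigma(\tau))\le R^2+(\tau-R+2C)^2.$$

This fails as $\tau\to\infty$. Hence, $f$ is constant. $\square$

**Corollary 6.1.** Every complete noncompact $n$-manifold with $K\ge0$ has a $C^\infty$ convex exhaustion function if and only if $n\le2$.

**Proof.** The case $n=1$ is trivial, and the case $n=2$ is Theorem 5.1. For $n\ge3$, take the product of the manifold of Theorem 6.1 with $\mathbb R^{n-3}$. A smooth convex function on it is constant on each copy of the noncompact first factor. $\square$

## 7. Conclusions

In dimensions two and three, a convex problem with compact sublevel sets on a complete manifold with $K\ge0$ can be replaced, with arbitrarily small uniform error, by a continuously differentiable convex problem. In dimension three, the geometry alone can prevent a smooth replacement. On the manifold of Theorem 6.1, the subgradient algorithm converges for every convex function that has a minimizer, under the step-size conditions of Ref. 1. Yet, that manifold carries no nonconstant smooth convex objective.

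We have not determined the best regularity in dimension three. The class $C^1$ can always be attained, the class $C^{12}$ cannot, and the classes in between remain undecided. For gradient methods, the most useful next step would be to decide whether the approximations in Theorem 5.1 can have locally Lipschitzian gradients.
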